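\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Leverage without Volatility Drag: The Guaranteed Value of Admissible Short Selling on Restricted Market State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the market weights of $n$ stocks are known to stay in an open convex set $K$ whose closure lies in the open simplex. In a frictionless discrete-time market, some short selling is then possible without risk of bankruptcy. We ask what it is worth. Every long-only strategy, path-dependent or not, can be levered so that on every path in $K$ its wealth relative to the market is raised at least to a power $\kappa>1$, up to a constant factor. One short leg serves for all strategies. The supremum $\kappa^*(K)$ of these powers equals the infimum, over finite-state Markov markets in $K$, of the ratio between the optimal bankruptcy-proof and long-only relative growth rates.

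Our main result gives the size of this exponent when $K$ is invariant under permutations. Let $\Gamma=\sup_{p\in K}\sum_i\log(1/(np_i))$. Then $\kappa^*(K)-1$ is of order $\Gamma^{-1/2}$ for $\Gamma\le1$, and it equals $e^{-(1+o(1))\Gamma}$ as $\Gamma\to\infty$, uniformly in $n$ and $K$. On the simplex shrunken by a fixed factor $\lambda$, the guaranteed gain is therefore $(1-\lambda)^{n+o(n)}$.

Long-only portfolios generated by concave functions behave differently. For them, and for every $K$ as above, the exponent has a lower bound greater than one that depends only on the Hilbert diameter of $K$. In the limit of small price moves it is given exactly by a Doeblin coefficient.
\end{abstract}

\section{Introduction}

\subsection{Background}
Consider $n\ge2$ stocks, traded in discrete time without frictions and without a money market account. The market weights $\mu(t)$ lie in the open simplex $\Delta^{(n)}$, and a portfolio vector is a point of the hyperplane $H=\{p\in\mathbb R^n:\sum_ip_i=1\}$. A portfolio vector is \emph{long-only} if it belongs to $\overline{\Delta^{(n)}}$.

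\paragraph{Convention.}
Topological and convex-analytic notions are taken relative to $H$. We write $e_i$ for the vertices of the simplex, $\one=(1,\dots,1)$ and $\bar e=\one/n$. Quotients of vectors are coordinatewise. The Hilbert distance is
\[
d(p,q)=\log\max_i\frac{q_i}{p_i}-\log\min_i\frac{q_i}{p_i}.
\]
Throughout, $\phi(u)=u-1-\log u$.

\medskip
Stochastic Portfolio Theory \cite{Fernholz} constructs portfolios that outperform the market under structural assumptions alone. Pal and Wong \cite{PalWong} proved that the long-only portfolio maps which do so in discrete time are generated by concave functions. Wong \cite{Wong} then changed the benchmark. He showed that no other continuously differentiable long-only map dominates the equal-weighted portfolio on all compact subsets of the simplex, and likewise for the entropy-weighted portfolio.

Xu and Cui \cite{XuCui} extended the theorem of Pal and Wong to \emph{bankruptcy-proof} long-short portfolios on a restricted state space. They described where short positions occur, and showed that such positions become impossible when the state space fills the simplex. In their data, the shrunken portfolios that they construct amplify the returns of the long-only originals. In \cite{XuCui2} they evaluate the worst-case growth of a fixed generated portfolio under restricted dynamics. In continuous time, robust growth optimization was solved without constraints by Kardaras and Robertson \cite{KR}, and over long-only portfolios with concave generating functions by Itkin and Larsson \cite{IL}. Both works take a covariance structure and an invariant density as given.

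These results leave a basic question unanswered. If nothing is known except the state space, how much better can an investor be \emph{sure} to do with short selling than without it? The goal of this paper is to answer this question against all long-only strategies.

\subsection{Admissible Strategies and the Leverage Exponent}
We use the diversity assumption of \cite{XuCui}.

\begin{assumption}[Diversity]\label{ass}
The market weights stay in a known nonempty open convex set $K$ with $\overline K\subset\Delta^{(n)}$.
\end{assumption}

This assumption is in force throughout. It implies that the Hilbert diameter $d_K$ of $K$ is finite. We call $K$ \emph{symmetric} if it is invariant under permutations of the coordinates. Any condition on the ranked market weights is of this kind.

A \emph{strategy} $\pi$ chooses at each time $t$ a vector $\pi(t)\in H$ as a function of $\mu(0),\dots,\mu(t)$. Its wealth relative to the market is
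\[
V_\pi(t)=\prod_{s=0}^{t-1}\Bigl\langle\pi(s),\frac{\mu(s+1)}{\mu(s)}\Bigr\rangle .
\]
The strategy is \emph{admissible}, or bankruptcy-proof, if always $\ip{\pi(t)}{q/\mu(t)}>0$ for all $q\in K$. A \emph{portfolio map} is a strategy that depends only on the current market weights.

\begin{definition}[Leverage Exponent]\label{def:exp}
The \emph{leverage exponent} $\kappa^*(K)$ is the supremum of the numbers $\kappa\ge1$ with the following property. For every long-only strategy $\pi$ there are an admissible strategy $\tau$ and a constant $c>0$ such that
\begin{equation}\label{eq:goal}
V_\tau(t)\ge c\,V_\pi(t)^\kappa\qquad\text{for all $t$ and all paths in $K$.}
\end{equation}
\end{definition}

There is also a probabilistic way to compare the two classes of investors. A \emph{Markov market} is a stationary irreducible Markov chain on a finite subset of $K$. For such a market, let $g_{LO}$ and $g_{BP}$ be the suprema of
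\[
\mathbb E\log\ip{\pi(\mu(0))}{\mu(1)/\mu(0)}
\]
over long-only and over admissible portfolio maps, respectively. Admissibility refers here to all of $K$. The market portfolio shows that $0\le g_{LO}\le g_{BP}$.

\subsection{Geometric Motivation: The Failure of Constant Leverage}
The obvious candidate for $\tau$ is the mirror portfolio $\kappa\pi-(\kappa-1)\mu$ of \cite{FKK}. When $\pi$ has relative return $\rho$, the mirror portfolio has relative return $1+\kappa(\rho-1)$. For $\kappa>1$ and $\rho\ne1$ this is smaller than $\rho^\kappa$, and the shortfalls accumulate. This is the volatility drag of leveraged funds \cite{AZ}. It is also the reason why constant weights with a short position fail in \cite{XuCui}.

Functional generation suggests a remedy, which is to pay for the drag with the concavity of a second function.

\begin{definition}[Multiplier]
A \emph{$\kappa$-multiplier} on $K$ is a function $\Psi:K\to(0,\infty)$ such that $p\mapsto\ip\theta p^\kappa\,\Psi(p)$ is concave on $K$ for every $\theta\in[0,\infty)^n$.
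\end{definition}

Multipliers are special functions in the sense of Burkholder \cite{Burkholder}. If $\mu$ is a martingale, \eqref{eq:goal} bounds $\mathbb EV_\pi(t)^\kappa$ uniformly in $t$. The bare statement $\kappa^*(K)>1$ is thus a pathwise counterpart of the reverse H\"older inequality for exponentials of BMO martingales \cite{Kazamaki}. Our multipliers are built from Vasyunin's Bellman function for $A_\infty$ weights \cite{Vasyunin}. The main work is to prove that on symmetric state spaces no other construction does essentially better, in any dimension.

\subsection{Summary of the main results}
\begin{enumerate}
\item \textbf{Characterization of Drag-Free Leverage.}
The pathwise and the probabilistic comparisons give the same number, and one short leg works for all long-only strategies.

\begin{theorem}[Characterization of the Leverage Exponent]\label{thm:char}
For $\kappa>1$ the following are equivalent:
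\begin{enumerate}
\item[(i)] $\kappa\le\kappa^*(K)$;
\item[(ii)] $g_{BP}\ge\kappa\,g_{LO}$ in every Markov market in $K$;
\item[(iii)] there is a $\kappa$-multiplier on $K$.
\end{enumerate}
If $1<\kappa<\kappa^*(K)$, there are a map $\nu:K\to H$ and a constant $c>0$ such that, for every long-only strategy $\pi$, the strategy
\begin{equation}\label{eq:overlay}
\tau(t)=\kappa\,\pi(t)-(\kappa-1)\,\nu(\mu(t))
\end{equation}
is admissible and satisfies \eqref{eq:goal}.
\end{theorem}

\item \textbf{The Size of the Leverage Exponent.}
Our main theorem shows that on symmetric state spaces the exponent is governed by the single quantity
\[
\Gamma=\Gamma(K)=\sup_{p\in K}\sum_{i=1}^n\log\frac1{np_i}\in(0,\infty).
\]

\begin{theorem}[Guaranteed Value of Short Selling]\label{thm:main}
Every state space satisfies
\begin{equation}\label{eq:lower}
\kappa^*(K)-1\ge\tfrac14\max\{1,\Gamma^{-1/2}\}\,e^{-\Gamma}.
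\end{equation}
For each $\eps\in(0,1)$ there is a constant $C_\eps$, independent of $n$ and $K$, such that every symmetric state space satisfies
\begin{equation}\label{eq:upper}
\kappa^*(K)-1\le C_\eps\max\{1,\Gamma^{-1/2}\}\,e^{-(1-\eps)\Gamma}.
\end{equation}
\end{theorem}

Together the two theorems give $\kappa^*(K)=\inf g_{BP}/g_{LO}>1$, where the infimum is over Markov markets with $g_{LO}>0$. Short selling therefore helps in every such market. Yet a symmetric state space with large $\Gamma$ contains markets in which it adds only a fraction $e^{-(1+o(1))\Gamma}$ to the optimal relative growth rate.

\item \textbf{Restricted Classes of Long-Only Strategies.}
The exponential decay comes from concentrated positions. Let $\kappa_N^*(K)$ be defined as in Definition~\ref{def:exp}, using only strategies $\pi$ with weights in $[0,1/N]$.

\begin{theorem}[Position Limits]\label{thm:cap}
Let $K$ be symmetric and let $N<n$ divide $n$. Then $\kappa_N^*(K)-1\ge e^{-\Gamma/N-d_K-1}$. If moreover $\Gamma/N\ge d_K+1$, then for every $\eps\in(0,1)$
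\[
\kappa_N^*(K)-1\le C_\eps\,e^{-(1-\eps)(\Gamma/N-d_K)}.
\]
\end{theorem}

For $\eta>0$, let $\kappa^{FG}_\eta(K)$ be defined as in Definition~\ref{def:exp} with two changes. The strategy $\pi$ is a portfolio map generated by a positive concave function on $\Delta^{(n)}$, and \eqref{eq:goal} is required only on paths whose steps have Hilbert length at most $\eta$. For $\eta=d_K$ all paths are allowed. Put
\begin{equation}\label{eq:alpha}
\alpha=\alpha(K)=\inf\sum_jm_j\min_i\frac{q^j_i}{p_i},
\end{equation}
where the infimum is over all finite convex combinations $p=\sum_jm_jq^j$ of points $q^j\in K$. The sum is the Doeblin coefficient of the stochastic matrix $(m_jq^j_i/p_i)_{i,j}$.

\begin{theorem}[Functionally Generated Portfolios]\label{thm:fg}
For every state space and every $\eta>0$, we have $e^{-d_K}\le\alpha<1$ and
\[
\frac1\eta\log\frac{e^\eta-\alpha}{1-\alpha}\le\kappa_\eta^{FG}(K)\le\frac1{1-\alpha}.
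\]
In particular $\kappa^{FG}_\eta(K)\to1/(1-\alpha)$ as $\eta\downarrow0$, and $\kappa^*(K)\le1/(1-\alpha)<\infty$.
\end{theorem}

\item \textbf{Applications.}
Section~\ref{sec:ex} evaluates these results for the shrunken simplices of \cite{XuCui} and for price corridors. For $n=2$ we obtain the exact formula $\kappa^*(K)=\coth(d_K/4)$.
\end{enumerate}

\section{Multipliers and Growth-Optimal Portfolios}

\subsection{Properties of Multipliers}
Taking $\theta=\one$ shows that every multiplier is concave. Its supergradients define the short leg.

\begin{lemma}[The Short Leg]\label{lem:leg}
Let $\Psi:K\to(0,\infty)$ and $\kappa\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $\Psi$ is a $\kappa$-multiplier and that $g$ is a supergradient of $\Psi$ at $p$. Let $\pi\in\overline{\Delta^{(n)}}$, $q\in K$ and $\rho=\ip\pi{q/p}$. Then
\begin{equation}\label{eq:tangent}
\rho^\kappa\,\Psi(q)\le\bigl(1+\kappa(\rho-1)\bigr)\Psi(p)+\ip g{q-p}.
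\end{equation}
\item[(ii)] Let $\kappa>1$. Suppose that \eqref{eq:tangent} holds, with some $g=g(p)$, for all $p,q\in K$ and all portfolio vectors used by a long-only strategy $\pi$. Define $\tau$ by \eqref{eq:overlay} with
\[
\nu_i(p)=p_i\Bigl(1-\frac{\ip{g(p)}{e_i-p}}{(\kappa-1)\Psi(p)}\Bigr).
\]
Then $\tau$ is admissible and $V_\tau(t)\ge V_\pi(t)^\kappa\,\Psi(\mu(t))/\Psi(\mu(0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $x\mapsto\ip\pi{x/p}^\kappa\Psi(x)$ is concave and equals $\Psi(p)$ at $p$. Its one-sided derivative at $p$ in the direction $q-p$ is at most $\kappa(\rho-1)\Psi(p)+\ip g{q-p}$.

(ii) We have $\nu(p)\in H$. For a move from $p$ to $q$, the relative return of $\tau$ is the right side of \eqref{eq:tangent} divided by $\Psi(p)$. It is therefore at least $\rho^\kappa\Psi(q)/\Psi(p)>0$. Multiply over the periods.
\end{proof}

A multiplier may tend to zero at the boundary of $K$. An arbitrarily small reduction of the exponent removes this defect.

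\begin{lemma}[Lowering the Exponent]\label{lem:lowering}
Let $\Psi$ be a $\kappa$-multiplier and let $1\le\kappa'<\kappa$. Then $\Psi$ is a $\kappa'$-multiplier. There is also a $\kappa'$-multiplier that is bounded above and bounded away from zero.
\end{lemma}

\begin{proof}
Let $\gamma=\kappa'/\kappa$, fix $p_0\in K$, and put $Sp=(1-\eps)p+\eps p_0$. Choose $\eps\ge0$ so small that $\frac\eps{1-\eps}\le\frac{1-\gamma}\gamma e^{-d_K}$. Let $\ell=\ip\theta\cdot$ with $\theta\ge0$ and $\theta\neq0$. Concavity of $u\mapsto u^\gamma$ gives
\[
\ell(p)^\gamma=\min_{q\in K}\gamma\,\ell(q)^{\gamma-1}\Bigl[\ell(p)+\frac{1-\gamma}\gamma\ell(q)\Bigr].
\]
Since $\ell(q)\ge e^{-d_K}\ell(p_0)$, the bracket is $\ell(Sp)/(1-\eps)$ plus a nonnegative constant. Hence $\ell(p)^\gamma=\min_q\ip{\theta_q}{Sp}$ for suitable vectors $\theta_q\ge0$. It follows that
\[
\ell(p)^{\kappa'}\Psi(Sp)=\min_q\ip{\theta_q}{Sp}^\kappa\Psi(Sp)
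\]
is concave, so $\Psi\circ S$ is a $\kappa'$-multiplier. The first claim is the case $\eps=0$. For $\eps>0$ the set $S(K)$ is relatively compact in $K$, which gives the second.
\end{proof}

\subsection{From Markov Markets to Multipliers}
The next argument is a Perron--Frobenius duality of the kind used in risk-sensitive control \cite{HM,AB}.

\begin{prop}[Existence of a Multiplier]\label{prop:dual}
Let $\kappa>1$. If $g_{BP}\ge\kappa g_{LO}$ in every Markov market in $K$, then there is a $\kappa$-multiplier on $K$.
\end{prop}

\begin{proof}
Let $C$ be the closed cone generated by $\overline K$, and let $S\subset K$ be finite. Let $\mathcal A$ be the set of $S\times S$ matrices
\[
A_{pq}=m_{pq}\ip{\pi_p}{q/p}^\kappa,\qquad\text{where }\pi_p\in\overline{\Delta^{(n)}},\quad m_{pq}\ge0,\quad p-\sum_{q\in S}m_{pq}\,q\in C.
\]
This set is compact, and the rows of its elements can be chosen independently.

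\emph{Step 1: Every $A\in\mathcal A$ has spectral radius at most one.}
Otherwise $A$ has an irreducible principal submatrix with Perron root $R>1$ and positive eigenvector $h$. The probabilities $P_{pq}=A_{pq}h_q/(Rh_p)$ define a Markov market. Let $\tau$ be an admissible portfolio map. The functional $\ip{\tau(p)/p}\cdot$ is nonnegative on $C$, so $\sum_qm_{pq}\ip{\tau(p)}{q/p}\le1$. Write $(p,q)=(\mu(0),\mu(1))$. Jensen's inequality and stationarity give
\[
\mathbb E\log\ip{\tau(p)}{q/p}\le\mathbb E\log\frac{P_{pq}}{m_{pq}}=\kappa\,\mathbb E\log\ip{\pi_p}{q/p}-\log R .
\]
Thus $g_{BP}\le\kappa g_{LO}-\log R$, a contradiction.

\emph{Step 2: A common supersolution.}
Fix $\beta\in[1/2,1)$. Choose $A\in\mathcal A$ to maximize the sum of the entries of $u=(I-\beta A)^{-1}\one\ge\one$. Suppose that $(\tilde Au)_p>(Au)_p$ for some $\tilde A\in\mathcal A$ and some $p$. Replace row $p$ of $A$ by that of $\tilde A$, and call the result $A'$. Then
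\[
(I-\beta A')^{-1}\one-u=\beta(I-\beta A')^{-1}(A'-A)u
\]
is nonnegative and nonzero, contrary to the choice of $A$. Hence
\begin{equation}\label{eq:super}
\beta\tilde Au\le u\qquad\text{for all }\tilde A\in\mathcal A.
\end{equation}

\emph{Step 3: Passage to the limit.}
Since $K$ is open, for $p,q\in K$ there is $\eps_{pq}\in(0,1)$ with $p-\eps_{pq}q\in C$. Taking $\pi_p=p$ in \eqref{eq:super} gives $\eps_{pq}u(q)\le2u(p)$. Fix $p_0\in K$ and consider only sets $S$ that contain it. Normalize $u(p_0)=1$ and put $u=1$ outside $S$. Then
\[
\eps_{pp_0}/2\le u(p)\le2/\eps_{p_0p}\qquad(p\in K).
\]
By Tychonoff's theorem these functions have a positive pointwise cluster point $\Psi$ as $S$ increases and $\beta\uparrow1$. If $p=\sum_qm_qq$ is a finite convex combination of points of $K$, then \eqref{eq:super} yields
\[
\sum_qm_q\ip\pi{q/p}^\kappa\Psi(q)\le\Psi(p)\qquad\text{for every }\pi\in\overline{\Delta^{(n)}}.
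\]
The choice $\pi_i=\theta_ip_i/\ip\theta p$ gives the required concavity.
\end{proof}

\subsubsection*{Proof of the Characterization of the Leverage Exponent}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (i) and fix a Markov market. Admissibility constrains the portfolio vector at each state separately. The Markov property therefore gives $\mathbb E\log V_\tau(t)\le t\,g_{BP}$ for every admissible strategy $\tau$. Let $\kappa'$ have the property in Definition~\ref{def:exp}, and apply \eqref{eq:goal} to a long-only portfolio map. Taking expected logarithms and letting $t\to\infty$, we obtain $g_{BP}\ge\kappa'g_{LO}$. Since $g_{LO}\ge0$, this proves (ii).

Proposition~\ref{prop:dual} shows that (ii) implies (iii). Assume (iii) and let $1<\kappa'<\kappa$. Lemmas~\ref{lem:lowering} and~\ref{lem:leg} give \eqref{eq:goal} with exponent $\kappa'$. The strategy has the form \eqref{eq:overlay}, and $\nu$ and $c$ do not depend on $\pi$. This proves (i). Applied to an exponent strictly between $\kappa$ and $\kappa^*(K)$, the same argument proves the last assertion.
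\end{proof}

\section{Constructive Leverage via the Equal-Weighted Portfolio}

Fix $\kappa>1$. Define a positive function $F$ on $(0,\phi(1-1/\kappa))$ by
\begin{equation}\label{eq:F}
F\bigl(\phi(1-\xi)\bigr)=\frac{1-\kappa\xi}{(1-\xi)^\kappa},\qquad0<\xi<\frac1\kappa .
\end{equation}
Up to a change of variables, this is the Bellman function of \cite{Vasyunin}. We verify directly the property that we need.

\begin{lemma}[Concavity along a Line]\label{lem:F}
The function $F$ is decreasing. On an interval, let $\ell$ be positive and affine, and let $f$ be a $C^2$ function with values in the domain of $F$. If $f''\ge(\ell'/\ell)^2$, then $\ell^\kappa F(f)$ is concave.
\end{lemma}

\begin{proof}
The derivative of $\phi(1-\xi)$ is $\xi/(1-\xi)$. Differentiating \eqref{eq:F} gives $F'=-\kappa(\kappa-1)(1-\xi)^{-\kappa}$ and $F''=\kappa F'/\xi$. With $s=\ell'/\ell$,
\begin{align*}
\ell^{-\kappa}\bigl(\ell^\kappa F(f)\bigr)''&=F'f''+F''f'^2+2\kappa F'f's+\kappa(\kappa-1)Fs^2\\
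&=F'\Bigl[f''-s^2+\frac\kappa\xi(f'+\xi s)^2\Bigr]\le0.\qedhere
\end{align*}
\end{proof}

For $G>0$ let $\xi_G\in(0,1)$ solve $\phi(1-\xi_G)=G$. Since $\phi(1-\xi)\ge\xi^2/2$,
\begin{equation}\label{eq:xi}
\frac1{\xi_G}-1=\frac{e^{-G-\xi_G}}{\xi_G}\ge\max\{1,(2G)^{-1/2}\}\,e^{-G-1}.
\end{equation}

\begin{prop}[Construction of Multipliers]\label{prop:construct}
Let $f\in C^2(K)$ satisfy $0\le f\le G$. Suppose that $D^2f(p)(v,v)\ge\max_i(v_i/p_i)^2$ for all $p\in K$ and all tangent vectors $v$. Then $\kappa^*(K)\ge1/\xi_G$. In particular, \eqref{eq:lower} holds.
\end{prop}

\begin{proof}
Let $1<\kappa<1/\xi_G$. For small $a>0$, the function $f+a$ takes values in the domain of $F$. Along a line with direction $v$, the logarithmic derivative of $\ip\theta p$ is a convex combination of the numbers $v_i/p_i$. By Lemma~\ref{lem:F}, $F(f+a)$ is a $\kappa$-multiplier, and Theorem~\ref{thm:char} applies.

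The function $f(p)=-\sum_i\log(np_i)$ is nonnegative and has Hessian $\sum_i(v_i/p_i)^2$. It satisfies the hypotheses with $G=\Gamma$, so \eqref{eq:xi} gives \eqref{eq:lower}.
\end{proof}

For this last choice of $f$, the strategy of Lemma~\ref{lem:leg} is
\begin{equation}\label{eq:explicit}
\tau=\kappa\pi-(\kappa-1)\mu+\frac{n\kappa(\kappa-1)}{1-\kappa\xi}\,(\bar e-\mu),\qquad \xi=\xi_{f(\mu)+a}.
\end{equation}
The investor holds the mirror portfolio, together with a spread that is long the equal-weighted portfolio and short the market. The rebalancing gains of the spread pay for the drag.

\begin{remark}
Put half of the initial capital in $\tau$ and half in the equal-weighted portfolio, and make no transfers between them. By the weighted arithmetic--geometric mean inequality, the total relative wealth is at least $c'\,V_\pi V_{\bar e}^{\,1-1/\kappa}$ for some $c'>0$. On $K$ the process $V_{\bar e}$ is bounded away from zero, and it tends to infinity along every nonconstant periodic path. So there is an admissible pseudo-arbitrage on $K$ relative to \emph{every} long-only benchmark.
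\end{remark}

\section{The Geometry of Multipliers on Symmetric State Spaces}

We now prove \eqref{eq:upper}. Throughout this section $K$ is symmetric, $\kappa>1$, and $\Psi$ is a $\kappa$-multiplier. Averaging over permutations and scaling, we may assume that $\Psi$ is symmetric and $\Psi(\bar e)=1$.

We first show that $1-\Psi$ is at least of order $\kappa-1$ at a moderate distance from the barycenter. We then show that it grows along rays almost as fast as $\prod_i(np_i)^{-1}$. Since it must stay below one, this bounds $\kappa-1$.

\subsection{The Deficit Function}
We pass to the coordinates $z=np$ on $Z=nK$. Define
\[
W(z)=1-\Psi(z/n),\qquad B(z)=-\sum_i\log z_i=\sum_i\phi(z_i).
\]
Both functions are convex, symmetric and nonnegative, and both vanish at $\one$. Moreover $W<1$ and $\sup_ZB=\Gamma$. We also use
\begin{equation}\label{eq:J}
J(z)=\sum_i\frac{(z_i-1)^2}{z_i}=\frac1n\sum_{i,j}\Bigl(\frac{z_j}{z_i}-1\Bigr)=\frac1n\sum_{i<j}\Bigl(\frac{z_j}{z_i}+\frac{z_i}{z_j}-2\Bigr).
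\end{equation}
For $z\in Z$ and $0\le r\le1$ we write $z(r)=\one+r(z-\one)$.

Let $g$ be a subgradient of $W$ at $x$. By symmetry, $\ip g{x-\sigma x}\ge0$ for every permutation $\sigma$. We always take $g$ invariant under the permutations that fix $x$, which is possible by averaging. Then $g$ is nonincreasing whenever $x$ is nonincreasing. The transpositions $(i\,j)$ satisfy
\begin{equation}\label{eq:transp}
\frac1n\sum_{i<j}\bigl(x-(i\,j)x\bigr)=x-\one .
\end{equation}

\begin{lemma}[Initial Deficit]\label{lem:source}
For all $z\in Z$,
\[
W(z)\ge\tfrac1{24}\,\kappa(\kappa-1)\min\{1,B(z)\}.
\]
\end{lemma}

\begin{proof}
Let $x=z(1/2)$ and let $g$ be a subgradient of $W$ at $x$. For $\rho\ge1$, Taylor's formula gives
\[
\rho^\kappa-1-\kappa(\rho-1)\ge\kappa(\kappa-1)\int_1^\rho\frac{\rho-u}{u^3}\,du=\frac{\kappa(\kappa-1)}2\Bigl(\rho+\frac1\rho-2\Bigr).
\]
For each pair $i<j$, apply \eqref{eq:tangent} to the move from $x$ to $(i\,j)x$, with all wealth in the smaller of the two stocks. Summing and using \eqref{eq:J} and \eqref{eq:transp}, we obtain
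\[
\frac{\kappa(\kappa-1)}2\,J(x)\,(1-W(x))\le\ip g{x-\one}=\ip g{z-x}\le W(z)-W(x).
\]
The right side is at most $W(z)(1-W(x))$. Hence $W(z)\ge\kappa(\kappa-1)J(x)/2$.

Now $J(x)=\sum_i(z_i-1)^2/(2z_i+2)$. If some $z_i<1/2$, the corresponding term is at least $1/12$. Otherwise each term is at least $\phi(z_i)/6$, because $\phi(u)\le(u-1)^2/u$.
\end{proof}

For the growth estimates we use that $\Psi$ is also a $1$-multiplier (Lemma~\ref{lem:lowering}). Inequality \eqref{eq:tangent}, with exponent one and $\pi=e_i$, becomes
\[
\frac{y_i}{x_i}\bigl(W(x)-W(y)\bigr)\le\ip g{x-y}\qquad(x,y\in Z,\ g\in\partial W(x)).
\]
Fix $x\in Z$ and put $w(r)=W(x(r))$. This function is convex and nondecreasing, with $w(0)=0$. Suppose that $w$ is differentiable at $r\in(0,1)$, and let $g$ be a subgradient of $W$ at $x(r)$. Then $\ip g{x-\one}=w'(r)$. For $0\le s\le1$ and every permutation with $(\sigma x)_i=x_j$, the move from $x(r)$ to $\sigma x(s)$ gives
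\begin{equation}\label{eq:key}
\frac{x_j(s)}{x_i(r)}\bigl(w(r)-w(s)\bigr)\le(r-s)\,w'(r)+s\,\ip g{x-\sigma x}.
\end{equation}
The last term is nonnegative.

\subsection{Growth Away from the Boundary: Insertion Moves}
A transposition moves two stocks, but \eqref{eq:key} records the return of only one of them. To reach the sharp rate we use permutations in which one stock makes a large move and the others make small ones.

Write $S_k(x)=\sum_{i\le k}(x_i-1)$. For nonincreasing $x$, let $\sigma_{ij}x$ have the entry $x_j$ in position $i$ and the remaining entries of $x$, in their original order, in the other positions.

\begin{lemma}[Cost of Insertions]\label{lem:insert}
Let $x\in Z$ and $g\in\mathbb R^n$ be nonincreasing. Suppose that
\begin{equation}\label{eq:gap}
\frac{k(n-k)}n(x_k-x_{k+1})\le\eps\,S_k(x),\qquad1\le k<n.
\end{equation}
Then $\frac1n\sum_{i,j}\ip g{x-\sigma_{ij}x}\le(1+\eps)\ip g{x-\one}$.
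\end{lemma}

\begin{proof}
The difference $S_k(x)-S_k(\sigma_{ij}x)$ equals $x_j-x_{k+1}$ if $j\le k<i$. It equals $x_k-x_j$ if $i\le k<j$, and it vanishes otherwise. Hence
\[
\frac1n\sum_{i,j}\bigl(S_k(x)-S_k(\sigma_{ij}x)\bigr)=S_k(x)+\frac{k(n-k)}n(x_k-x_{k+1}).
\]
Now use $\ip g{y-\one}=\sum_{k<n}(g_k-g_{k+1})S_k(y)$, which holds for every $y\in Z$.
\end{proof}

Condition \eqref{eq:gap} can be arranged at small cost. We will use the following observation twice. If $x,z\in Z$, $z$ is nonincreasing and $L\le n$, then
\begin{equation}\label{eq:shift}
x_k\le z_{\max\{1,k-L\}}\ \text{ for all }k\quad\Longrightarrow\quad B(x)\ge B(z)-L\log\frac{z_1}{z_n}.
\end{equation}

\begin{lemma}[Smoothing the Ranked Weights]\label{lem:smooth}
Let $m=\lceil3/\eps\rceil$, let $n\ge6m$, and let $z\in Z$ be nonincreasing. The convex hull of the permutations of $z$ contains a nonincreasing vector $x$ that satisfies \eqref{eq:gap} and $B(x)\ge B(z)-4m\log(z_1/z_n)$.
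\end{lemma}

\begin{proof}
Obtain $y$ from $z$ by replacing the first $3m$ entries by their mean, and likewise the last $3m$. Extend $y$ by $y_1$ to the left and by $y_n$ to the right, and put
\[
x_k=\frac1{2m+1}\sum_{|l|\le m}y_{k+l}.
\]
Then $x$ is nonincreasing. The sequence $s_k=S_k(y)$, extended linearly outside $[0,n]$, is concave. It vanishes at $0$ and $n$, and it is linear within distance $3m$ of these points. Therefore
\[
S_k(x)=\frac1{2m+1}\sum_{|l|\le m}s_{k+l}\le s_k\le S_k(z),\qquad S_n(x)=0.
\]
So $x$ is majorized by $z$, and hence lies in the convex hull of the permutations of $z$ \cite{MOA}. The bound on $B(x)$ follows from \eqref{eq:shift} with $L=4m$.

Next, $x_k-x_{k+1}=(y_{k-m}-y_{k+m+1})/(2m+1)$. This vanishes unless $2m\le k\le n-2m$. For such $k$, concavity gives $\frac12s_k\le s_{k+l}\le\frac32s_k$ for $|l|\le m$. Thus $S_k(x)\ge s_k/2$, and
\[
y_{k-m}-1\le\frac{s_{k-m}}{k-m}\le\frac{3s_k}k,\qquad1-y_{k+m+1}\le\frac{s_{k+m}}{n-k-m}\le\frac{3s_k}{n-k}.
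\]
The left side of \eqref{eq:gap} is therefore at most $3s_k/(2m+1)\le\eps S_k(x)$.
\end{proof}

\begin{prop}[Growth Away from the Boundary]\label{prop:bulk}
Let $\eps,\delta\in(0,1/10)$. There is $c>0$, depending only on $\eps$ and $\delta$, such that every $z\in Z$ with $\min_iz_i\ge\delta$ satisfies
\[
W(z)\ge c\,(\kappa-1)\min\{1,B(z)\}\,e^{(1-6\eps)B(z)}.
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:source} we may assume that $B(z)$ exceeds a large constant. This constant and all implied constants below depend only on $\eps$ and $\delta$.

\emph{Step 1: Preparation.}
Take $z$ nonincreasing. Since $B(z)\le n\log(1/\delta)$, the dimension is large and Lemma~\ref{lem:smooth} applies. Let $x$ be the resulting vector and put $b=B(x)$. Then $x\in Z$, $W(x)\le W(z)$ and $b\le B(z)$. From $\phi(u)\ge u/2-1$ we get $z_1\le2B(z)+2$. Consequently
\[
b\ge B(z)-O(\log B(z)),\qquad\delta\le x_i\le O(b).
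\]

Put $v(r)=B(x(r))$ and $w(r)=W(x(r))$. For $\eps\le r\le1$ we have $x_i(r)\ge\delta$ and $\eps\le x_i(r)/x_i\le1/\delta$. On $[\delta,\infty)$ the functions $\phi(u)$ and $(u-1)^2/u$ are comparable. Hence, for $\eps\le r\le1$,
\begin{equation}\label{eq:sizes}
v(r)\asymp rv'(r)=J(x(r))\asymp b,\qquad0\le v''(r)\le\frac{v'(r)}{\delta r},\qquad\frac{|x_i-1|}{x_i(r)}=O(1).
\end{equation}
In particular $v(4\eps)\ge1$, so Lemma~\ref{lem:source} gives $w(4\eps)\ge(\kappa-1)/24$.

\emph{Step 2: A comparison function.}
Let $E=e^{(1-\eps)v}$ and $\beta=w(4\eps)/(4E(4\eps))$. Let $r$ maximize $w-\beta E$ on $[0,1]$. The maximum is at least $\frac34w(4\eps)$. By convexity, $w\le\frac12w(4\eps)$ on $[0,2\eps]$, so $r>2\eps$. We claim that
\begin{equation}\label{eq:claim}
r\ge1-b^{-1/2}.
\end{equation}
Suppose not. The convex function $w$ is touched from above at the interior point $r$ by a smooth function. So it is differentiable there, with $w'(r)=\beta E'(r)$. Also
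\[
w(r)-w(s)\ge\beta\bigl(E(r)-E(s)\bigr),\qquad0\le s\le1.
\]

\emph{Step 3: Choice of the moves.}
We combine each insertion with a radial displacement, inward when the held stock gains and outward when it loses. Set
\[
\rho_{ij}=\frac{x_j(r)}{x_i(r)},\qquad l_{ij}=\log\rho_{ij},\qquad h_{ij}=\frac{l_{ij}}{(1-\eps)v'(r)}.
\]
Then $l_{ij}=O(\log b)$ and $h_{ij}=O(|l_{ij}|/b)$, so $r-h_{ij}\in[\eps,1]$. Apply \eqref{eq:key} with $\sigma=\sigma_{ij}$ and $s=r-h_{ij}$, and sum over $i$ and $j$. By antisymmetry $\sum_{i,j}h_{ij}=0$. Lemma~\ref{lem:insert} and Step~2 then give
\begin{equation}\label{eq:contra}
\frac1n\sum_{i,j}\frac{x_j(r-h_{ij})}{x_i(r)}\Bigl(1-\frac{E(r-h_{ij})}{E(r)}\Bigr)\le(1+\eps)\Bigl(r+\max_{i,j}|h_{ij}|\Bigr)\frac{E'(r)}{E(r)}.
\end{equation}
The right side equals $\bigl(1-\eps^2+O(b^{-1}\log b)\bigr)J(x(r))$.

We estimate a term on the left, dropping the indices. By \eqref{eq:sizes} and Taylor's formula it equals
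\[
\rho\Bigl(1+O\Bigl(\frac{|l|}b\Bigr)\Bigr)\Bigl(1-\frac{1+O(l^2/b)}\rho\Bigr)=\rho-1+O\Bigl(\frac{|\rho-1|\,|l|+l^2}b\Bigr).
\]
For $\rho=e^l$ we have the elementary bounds
\[
l^2\le\rho+\rho^{-1}-2,\qquad|\rho-1|\,|l|\le(1+|l|)(\rho+\rho^{-1}-2).
\]
By \eqref{eq:J}, the left side of \eqref{eq:contra} is therefore $\bigl(1+O(b^{-1}\log b)\bigr)J(x(r))$. For large $b$ this contradicts \eqref{eq:contra}, and \eqref{eq:claim} follows.

\emph{Step 4: Conclusion.}
By \eqref{eq:claim} and \eqref{eq:sizes}, $v(r)\ge b-O(\sqrt b)$. By convexity, $v(4\eps)\le4\eps b$. The maximum in Step~2 is positive, so
\[
W(z)\ge w(r)\ge\beta E(r)\ge\frac{\kappa-1}{96}\exp\bigl((1-\eps)(1-4\eps)b-O(\sqrt b)\bigr).
\]
Since $b\ge B(z)-O(\log B(z))$, this proves the proposition.
\end{proof}

\subsection{Growth Near the Boundary of the Simplex}
It remains to account for very small market weights. Here transpositions suffice.

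\begin{prop}[Growth Near the Boundary]\label{prop:edge}
For each $\eps\in(0,1/10)$ there is $\delta\in(0,1/10)$, depending only on $\eps$, with the following property. If $z\in Z$ and $y=z(1-\delta)$, then
\[
W(z)\ge\delta\,W(y)\exp\bigl(B(z)-B(y)-3\eps B(z)\bigr).
\]
Moreover, $B(z)\ge1$ implies $B(y)\ge1/2$.
\end{prop}

\begin{proof}
Choose $\delta\le\eps/5$ so small that
\begin{equation}\label{eq:delta}
\log8\le\eps\,\phi(\delta),\qquad\delta\,\frac{(u-1)^2}u\le\eps\,\phi(u)\quad\text{for all }u\ge\delta.
\end{equation}
This is possible because $(u-1)^2/(u\phi(u))$ is bounded on every half-line $[u_0,\infty)$ with $u_0>0$, and is $o(1/u)$ as $u\downarrow0$.

Let $I=\{i:z_i<\delta\}$ and $k=|I|$. Then $k\log8\le\eps B(z)$. For $i\notin I$, convexity and \eqref{eq:delta} give
\[
\phi(z_i)-\phi(y_i)\le\phi'(z_i)(z_i-y_i)=\delta\,\frac{(z_i-1)^2}{z_i}\le\eps\,\phi(z_i).
\]
For $i\in I$ we have $\phi(z_i)-\phi(y_i)\le\log(y_i/z_i)$. Thus
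\begin{equation}\label{eq:split}
\sum_{i\in I}\log\frac{y_i}{z_i}\ge B(z)-B(y)-\eps B(z).
\end{equation}
If $k=0$, both assertions follow from \eqref{eq:split} and $W(z)\ge W(y)$. Let $k\ge1$. Then $B(y)\ge\phi(2\delta)\ge1$, which proves the second assertion.

Put $w(r)=W(z(r))$. Let $1-2\delta\le s<r<1$ with $r-s\le2\delta/k$, and suppose that $w'(r)$ exists. Since $z_i(s)\le3\delta$ on $I$, we have $\frac1n\sum_{j\notin I}z_j(s)\ge1-3\delta$. Sum \eqref{eq:key} over the transpositions $(i\,j)$ with $i\in I$ and $j\notin I$, and use \eqref{eq:transp}. This gives
\begin{equation}\label{eq:ode}
w'(r)\ge\frac{1-3\delta}{1+2\delta}\sum_{i\in I}\frac{w(r)-w(s)}{z_i(r)}\ge(1-5\delta)\sum_{i\in I}\frac{w(r)-w(s)}{z_i(r)}.
\end{equation}
Let $s_l=1-\delta+l\delta/k$ for $-1\le l\le k$, and let $a_l=w(s_l)-w(s_{l-1})$ for $0\le l\le k$. For $1\le l\le k$ put
\[
A_l=(1-5\delta)\int_{s_{l-1}}^{s_l}\sum_{i\in I}\frac{dr}{z_i(r)}.
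\]
Here $z_i(r)\le2\delta$, so $A_l\ge1/3$. Integrating \eqref{eq:ode} over $[s_{l-1},s_l]$ with $s=s_{l-2}$ yields $a_l+a_{l-1}\ge e^{A_l}a_{l-1}$. Hence $a_l\ge\frac14e^{A_l}a_{l-1}$.

By convexity $a_0\ge(\delta/k)W(y)\ge\delta\,2^{-k}W(y)$. Also $\int_{1-\delta}^1dr/z_i(r)\ge\log(y_i/z_i)$ for $i\in I$. Therefore
\[
W(z)\ge a_k\ge\delta\,8^{-k}\,W(y)\exp\Bigl((1-5\delta)\sum_{i\in I}\log\frac{y_i}{z_i}\Bigr).
\]
Now use \eqref{eq:split}, $5\delta\le\eps$ and $k\log8\le\eps B(z)$.
\end{proof}

\subsubsection*{Proof of the Guaranteed Value of Short Selling}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is part of Proposition~\ref{prop:construct}. For the upper bound let $1<\kappa<\kappa^*(K)$. Theorem~\ref{thm:char} provides a $\kappa$-multiplier, and its deficit function satisfies $W<1$.

If $\Gamma\le1$, Lemma~\ref{lem:source} gives $(\kappa-1)^2\le24/\Gamma$, which suffices. Let $\Gamma>1$, fix $\eps\in(0,1/10)$, and take $z\in Z$ with $B(z)\ge1$. Choose $\delta$ and $y$ as in Proposition~\ref{prop:edge}. Then $\min_iy_i\ge\delta$ and $1/2\le B(y)\le B(z)$. Propositions~\ref{prop:edge} and~\ref{prop:bulk} give
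\[
1>W(z)\ge\frac{c\,\delta}2\,(\kappa-1)\,e^{(1-9\eps)B(z)},
\]
where $c$ and $\delta$ depend only on $\eps$. Let $B(z)\to\Gamma$ and $\kappa\uparrow\kappa^*(K)$, and rename $\eps$.
\end{proof}

\section{Restricted Classes of Long-Only Strategies}

\subsection{Position Limits}
A cap of $1/N$ on each weight reduces the drag that must be paid for. Conversely, a capped investor can treat a block of $N$ stocks as a single stock.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
(\emph{Lower bound}) Let $G=\Gamma/N+d_K$ and $1<\kappa<1/\xi_G$. Choose $a>d_K$ with $\Gamma/N+a<\phi(1-1/\kappa)$. Put $f(p)=a+B(np)/N$ and $\Psi=F(f)$. Then $\Psi$ is bounded above and bounded away from zero.

Fix $p,q\in K$ and a portfolio vector $\pi$ with weights in $[0,1/N]$. Let $\rho=\ip\pi{q/p}$, so that $|\log\rho|\le d_K$. For $0\le u\le1$ define
\[
\ell(u)=1+u(\rho-1),\qquad\tilde f(u)=(1-u)f(p)+uf(q)+u\log\rho-\log\ell(u).
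\]
Since $0\le\log\ell(u)-u\log\rho\le d_K$, the function $\tilde f$ takes values in the domain of $F$. Also $\tilde f''=(\ell'/\ell)^2$, so $\ell^\kappa F(\tilde f)$ is concave by Lemma~\ref{lem:F}. By convexity of $\phi$,
\[
f(q)-f(p)-\ip{\nabla f(p)}{q-p}=\frac1N\sum_i\phi\Bigl(\frac{q_i}{p_i}\Bigr)\ge\sum_i\pi_i\,\phi\Bigl(\frac{q_i}{p_i}\Bigr)\ge\phi(\rho).
\]
Hence $\tilde f'(0)=f(q)-f(p)-\phi(\rho)\ge\ip{\nabla f(p)}{q-p}$. Compare the value of $\ell^\kappa F(\tilde f)$ at $1$ with its tangent at $0$, and use $F'<0$. This gives \eqref{eq:tangent} with $g=\nabla\Psi(p)$. Lemma~\ref{lem:leg}(ii) and \eqref{eq:xi} prove the lower bound.

(\emph{Upper bound}) Let $\iota$ split each of $n/N$ weights into $N$ equal parts. Then $K'=\iota^{-1}(K)$ is a symmetric state space for $n/N\ge2$ stocks. A long-only strategy on $K'$ lifts through $\iota$ to a strategy with weights at most $1/N$; on paths that leave $\iota(K')$ we let it hold $\bar e$. An admissible strategy on $K$ gives an admissible strategy on $K'$ by summing its weights over blocks. Both operations preserve relative wealth on corresponding paths. Hence $\kappa_N^*(K)\le\kappa^*(K')$.

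Given a nonincreasing $z\in nK$, average it over consecutive blocks of length $N$. The result $x$ lies in $n\,\iota(K')$. Since $\log(z_1/z_n)=d(z/n,\bar e)\le d_K$, \eqref{eq:shift} gives $B(x)\ge B(z)-Nd_K$. Thus $\Gamma(K')\ge\Gamma/N-d_K\ge1$. Apply \eqref{eq:upper} to $K'$.
\end{proof}

\subsection{Functionally Generated Portfolios}
Recall from \cite{PalWong,XuCui} that a portfolio map $\pi$ is \emph{generated} by a positive concave function $\Phi$ if the $L$-divergence
\[
T_\pi(q\mid p)=\log\ip{\pi(p)}{q/p}-\log\frac{\Phi(q)}{\Phi(p)}
\]
is nonnegative on the domain of $\Phi$. Summing over the periods gives
\begin{equation}\label{eq:decomp}
\log V_\pi(t)=\log\frac{\Phi(\mu(t))}{\Phi(\mu(0))}+\sum_{s<t}T_\pi\bigl(\mu(s+1)\mid\mu(s)\bigr).
\end{equation}
If $\Phi$ is defined on the whole simplex, the drawdowns of $\pi$ on $K$ are bounded. The lower bound below puts the capital that is never at risk to use. This is analogous to the relation between drawdown constraints and growth rates in continuous time \cite{GZ,CO}, with a convex envelope in the role of the floor.

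\begin{proof}[Proof of Theorem~\ref{thm:fg}]
For $p,q\in K$ we have $e^{-d_K}\le\min_iq_i/p_i\le1$, and the second inequality is strict if $p\ne q$. Hence $e^{-d_K}\le\alpha<1$.

(\emph{Lower bound}) Let $\pi$ be generated by $\Phi$ on $\Delta^{(n)}$. Then $\pi$ is long-only \cite{PalWong}, so $T_\pi(p\mid q)\ge0$ implies
\begin{equation}\label{eq:harnack}
\Phi(q)\ge\Phi(p)\min_i\frac{q_i}{p_i}.
\end{equation}
It follows that $\log\Phi$ is bounded on $K$ and that $T_\pi(q\mid p)\le d(p,q)$. Let $\underline\Phi(p)=\inf\sum_jm_j\Phi(q^j)$ be the convex envelope of $\Phi$ on $K$, the infimum being over finite convex combinations $p=\sum_jm_jq^j$ in $K$. By \eqref{eq:harnack}, $\alpha\Phi\le\underline\Phi\le\Phi$.

For $0<\beta<1$, the function $\tilde\Phi=\Phi-\beta\underline\Phi$ is concave on $K$, and
\[
(1-\beta)\Phi\le\tilde\Phi\le(1-\beta\alpha)\Phi .
\]
Let $L_p(q)=\Phi(p)\ip{\pi(p)}{q/p}$, and let $l_p$ be an affine minorant of $\underline\Phi$ that touches it at $p$. Define $\tau(p)\in H$ by $\tilde\Phi(p)\ip{\tau(p)}{q/p}=L_p(q)-\beta l_p(q)$. Since $L_p-\beta l_p-\tilde\Phi\ge L_p-\Phi\ge0$, the map $\tau$ is generated by $\tilde\Phi$ on $K$ and is admissible. Moreover
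\[
e^{T_\tau(q\mid p)}-1\ge\frac{L_p(q)-\Phi(q)}{(1-\beta\alpha)\Phi(q)}=\frac{e^{T_\pi(q\mid p)}-1}{1-\beta\alpha}.
\]
The function $T\mapsto\log\frac{e^T-\beta\alpha}{1-\beta\alpha}$ is concave on $[0,\infty)$ and vanishes at $0$. So for $d(p,q)\le\eta$,
\[
T_\tau(q\mid p)\ge\frac1\eta\log\Bigl(\frac{e^\eta-\beta\alpha}{1-\beta\alpha}\Bigr)\,T_\pi(q\mid p).
\]
Apply \eqref{eq:decomp} to both portfolios and let $\beta\uparrow1$.

(\emph{Upper bound}) Fix a convex combination $p=\sum_jm_jq^j$ in $K$ and let $\Phi(x)=\min_ix_i/p_i$. This function generates the map $\pi$ that holds the market at $p$, and at every other point holds one stock attaining the minimum. For small $\eps>0$, let the market move from $p$ to $x^j=(1-\eps)p+\eps q^j$ with probability $m_j$, return to $p$, and repeat independently. All steps have length at most $\eta$.

Over one round trip, $V_\pi$ is multiplied by $1/\Phi(x^j)=1/(1-\eps+\eps\Phi(q^j))$. Its expected logarithmic gain is thus at least $\eps(1-\sum_jm_j\Phi(q^j))$. An admissible strategy has nonpositive expected logarithmic gain on the outward move, by Jensen's inequality. Its holdings at $x^j$ have positive value at $q^j$, so its return on the way back is at most $1/(1-\eps)$. Hence \eqref{eq:goal} forces
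\[
\kappa\,\eps\Bigl(1-\sum_jm_j\Phi(q^j)\Bigr)\le-\log(1-\eps).
\]
Let $\eps\downarrow0$ and optimize over the convex combination. Finally, $\kappa^*(K)\le\kappa_\eta^{FG}(K)$ by definition.
\end{proof}

\begin{remark}
The upper bound does not use $\overline K\subset\Delta^{(n)}$. If $\overline K$ meets the face $\{p_1=0\}$, then $\alpha=0$. To see this, take $p=(1-m)q+mp_0$ in \eqref{eq:alpha} with $p_0$ fixed, let $q_1\to0$, and then let $m\to0$. So an open convex set has leverage exponent greater than one if and only if it satisfies Assumption~\ref{ass}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1: The Shrunken Simplex}
Let $D_\lambda=\lambda\Delta^{(n)}+(1-\lambda)\bar e$ with $0<\lambda<1$, as in \cite{XuCui}. Evaluating the convex function $B$ at a vertex gives
\[
e^{-\Gamma(D_\lambda)}=(1-\lambda)^{n-1}\bigl(1+(n-1)\lambda\bigr).
\]

\begin{coro}[Leverage on the Shrunken Simplex]\label{coro:shrunk}
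The leverage exponent of $D_\lambda$ behaves as follows.
\begin{enumerate}
\item[(i)] If $n\lambda\le1$, then $\kappa^*(D_\lambda)-1\asymp1/(n\lambda)$, with absolute constants.
\item[(ii)] For fixed $\lambda$ and $n\to\infty$, $\kappa^*(D_\lambda)-1=(1-\lambda)^{n+o(n)}$.
\item[(iii)] For fixed $n$ and $\lambda\uparrow1$, $\kappa^*(D_\lambda)-1=(1-\lambda)^{n-1+o(1)}$.
\item[(iv)] For all $n$ and $\lambda$, $\displaystyle\lim_{\eta\downarrow0}\kappa^{FG}_\eta(D_\lambda)=\frac1{1-\alpha(D_\lambda)}=1+\frac{2(1-\lambda)}{n\lambda}$.
\end{enumerate}
\end{coro}

\begin{proof}
For $n\lambda\le1$ we have $\Gamma=(n-1)\phi(1-\lambda)+\phi(1+(n-1)\lambda)\asymp(n\lambda)^2$. So (i)--(iii) follow from Theorem~\ref{thm:main}.

For (iv), put $a=(1-\lambda)/n$. By concavity and continuity, we may take the points $q^j$ in \eqref{eq:alpha} to be the vertices $a\one+\lambda e_j$. Then $p_i=a+\lambda m_i$ and $\min_iq^j_i/p_i=a/\max_{i\ne j}p_i$. Let $m=\max_jm_j$. The sum in \eqref{eq:alpha} is at least
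\[
\frac{(1-m)\,a}{a+\lambda m}+\frac{m\,a}{a+\lambda(1-m)}\ge\frac a{a+2\lambda m(1-m)}\ge\frac{2a}{2a+\lambda},
\]
by Jensen's inequality. Equality holds for $m_1=m_2=1/2$. Now apply Theorem~\ref{thm:fg}.
\end{proof}

Part (iii) quantifies the convergence to long-only portfolios that was proved in \cite{XuCui}.

\subsection{Example 2: Price Corridors}
Let $K_R=\{p:\max_ip_i<R\min_ip_i\}$ with $R>1$. The extreme points of its closure are proportional to vectors in $\{1,R\}^n$. Hence, for fixed $R$ and $n\to\infty$,
\[
\frac{\Gamma(K_R)}n\to\max_{0\le u\le1}\bigl\{\log(1+u(R-1))-u\log R\bigr\}=\phi\Bigl(\frac{\log R}{R-1}\Bigr).
\]
By Theorem~\ref{thm:main}, $\kappa^*(K_R)-1$ decays exponentially in $n$ at exactly this rate.

On the other hand, $d_{K_R}\le2\log R$ and $\Gamma(K_R)\le n\log R$. By Theorem~\ref{thm:fg}, generated portfolios can be levered on all paths with an exponent greater than one that depends only on $R$. By Theorem~\ref{thm:cap}, the same holds under a position limit $1/N$, with an exponent that depends only on $R$ and $n/N$.

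\subsection{Example 3: Two Stocks}
\begin{coro}[Exact Exponent for Two Stocks]
If $n=2$, then $\kappa^*(K)=\coth(d_K/4)$.
\end{coro}

\begin{proof}
For a positive vector $\theta$, the map $p\mapsto(\theta_ip_i)_i/\ip\theta p$ preserves Hilbert distances and admissibility. It multiplies every relative wealth process by $\ip\theta{\mu(0)}/\ip\theta{\mu(t)}$, which is bounded above and away from zero. So it preserves $\kappa^*$, and we may assume that $K=D_\lambda$. Then $d_K=2\log\frac{1+\lambda}{1-\lambda}$, that is, $\lambda=\tanh(d_K/4)$.

Theorem~\ref{thm:fg} and Corollary~\ref{coro:shrunk}(iv) give $\kappa^*(K)\le1/\lambda$. Conversely, write $p=(1+u,1-u)/2$ and $f=\phi(1-|u|)$. This function is $C^2$, with $f''(u)=(1-|u|)^{-2}$. It satisfies the hypotheses of Proposition~\ref{prop:construct} with $G=\phi(1-\lambda)$, so $\kappa^*(K)\ge1/\lambda$.
\end{proof}

The number $\tanh(d_K/4)$ is Birkhoff's contraction ratio \cite{Birkhoff}. Example~2 shows that in high dimension the Hilbert diameter alone no longer determines the exponent.

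\section{Conclusion}
Under Assumption~\ref{ass}, admissible short selling has a guaranteed value, which is measured by the leverage exponent. The exponent describes both the pathwise amplification of all long-only strategies and the worst-case ratio of optimal relative growth rates.

On symmetric state spaces, the explicit strategy \eqref{eq:explicit} attains the gain $\kappa^*-1$ up to an absolute constant when $\Gamma\le1$, and up to a factor $e^{o(\Gamma)}$ as $\Gamma\to\infty$. For the shrunken simplex, the transition from large to exponentially small gains occurs at $\lambda$ of order $1/n$. Generated portfolios, and strategies with position limits of order $1/n$, keep a gain that is independent of dimension on price corridors.

Three questions remain open. Our matching upper bound uses symmetry, and we do not know what should replace $\Gamma$ for a general $K$. For generated portfolios with $n\ge3$ and a fixed step size, we have bounds but no exact value. Finally, all our results take $K$ as known and ignore trading and borrowing costs.

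\end{document}
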